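# A SHORT PROOF OF THE MAXISET THEOREMS FOR DENSITY ESTIMATION ON ℝ

Claude

*Autonomous unpublished manuscript*

*We study wavelet estimation of a density on $\mathbb R$ with arbitrary support, for the $\mathcal B^0_{p,p}$-loss and the rate $(\log n/n)^{\alpha p/2}$, where $1\le p<\infty$ and $0<\alpha<1$. The analysis wavelet is compactly supported, bounded, and bounded away from zero on its support. We give a short, self-contained proof of Autin's two maxiset theorems, deducing both from one event on which all empirical coefficients are controlled. For data-driven thresholds with a large enough constant, the maxiset is the intersection of a Besov space and a weighted weak Besov space, and the original restriction $\alpha p>2$ is not needed. For hard thresholding, the unweighted characterization holds for bounded densities, with a constant that depends on the bound. Boundedness is automatic on the Besov space when $\alpha p>2$, and an example shows that the constant cannot be chosen independently of the density.*

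**Key words:** Besov spaces, data-driven thresholds, density estimation, elitist rules, maxisets, wavelet thresholding.

**Mathematics Subject Classification:** 62G05, 62G07, 62G20.

## 1. Introduction

Wavelet thresholding has been a standard method of adaptive density estimation since the work of Donoho, Johnstone, Kerkyacharian and Picard [5]. Its performance can be described by its *maxiset*, the set of all densities that it estimates at a prescribed rate. For compactly supported densities, Cohen, DeVore, Kerkyacharian and Picard [3] identified the maxiset of hard thresholding as the intersection of a Besov space and a weak Besov space (see also [9]).

On the whole line, every resolution level carries infinitely many coefficients, and the usual union bounds diverge. Juditsky and Lambert-Lacroix [8] treated Hölder classes on $\mathbb R$ with thresholds based on empirical variances. Autin [1] then determined, for $\alpha p>2$, the maxisets of hard thresholding (his Theorem 4.4) and of the data-driven rule (his Theorem 5.1). His proofs split the risk according to the mass under each wavelet, the number of observations it meets and the size of its coefficient. They use Bernstein's and Rosenthal's inequalities, binomial tail bounds, an auxiliary function space and seven lemmas, two of which are referred to [8].

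The closest later work we know of is that of Reynaud-Bouret and Rivoirard [11], who obtained a maxiset for Poisson intensities from a general oracle inequality based on model selection. With Tuleau-Malot [12], they proved an oracle inequality for densities. These results need no boundedness assumption. They concern the quadratic loss and a different threshold, which contains an additional deterministic term.

We prove both of Autin's theorems by one argument, resting on two observations.

First, Markov's inequality applied to $\cosh-1$ gives a deviation bound with the second moment as a prefactor. These prefactors are summable over the line. One event of high probability therefore controls all the coefficients, and the rest is deterministic. Using a function that vanishes at zero in this way is not new: it underlies the dimension-free matrix inequalities of Hsu, Kakade and Zhang [7] and Minsker [10]. We prove the scalar bound that we need.

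Secondly, the data-driven threshold can be given a deterministic floor without changing the estimator. This reformulates Lemma 5.1 of [1], and the floor has the order of the additional term in [11, 12]. The same identity holds for the true distribution, so coefficients of small mass need no separate treatment.

No result from these papers is used in the proofs. For the data-driven rule, the argument covers all $p\ge1$ and $0<\alpha<1$. For hard thresholding, the phrase "$\mu$ large enough" in Theorem 4.4 of [1] must allow the threshold constant $\mu$ to depend on the density. We prove that theorem with an explicit dependence on $\|f\|_\infty$, and show that it is false in general with a single $\mu$ for all densities.

Section 2 presents the model and the event just mentioned. Section 3 introduces the functional spaces and reduces maxiset statements to inequalities on individual coefficients. Sections 4 and 5 treat hard thresholding and data-driven thresholds. The three lemmas and the counterexample are proved in Section 6.

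## 2. The Density Model

**2.1. Assumptions and notation.** We observe independent variables $X_1,\dots,X_n$ with density $f$. Let $\phi,\psi,\tilde\phi,\tilde\psi$ be compactly supported functions. Put $\psi_{-1k}=\phi(\cdot-k)$ and $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$ for $j\ge0$, and define $\tilde\psi_{jk}$ likewise. We work in the setting of [1], from which we retain the following:

- $(\psi_{jk})$ and $(\tilde\psi_{jk})$ are biorthogonal Riesz bases of $L_2(\mathbb R)$, and $\tilde\psi$ is bounded.
- $\phi=\mathbf 1_{[-1/2,1/2)}$, and $\psi$ vanishes outside $[-m/2,m/2)$ for some integer $m\ge1$.
- $\psi$ is bounded, and bounded away from zero on $\{\psi\ne0\}$.
- $f=\sum_{j\ge-1}\sum_k\beta_{jk}\tilde\psi_{jk}$, where $\beta_{jk}=\int\psi_{jk}f$.

Examples of such bases are constructed in [2].

**Remark 2.1.** Two standard properties follow. First, $\int\psi=0$, since otherwise the coefficients of $\mathbf 1_{[0,1]}$ would not be square summable. Secondly, $\tilde\phi$ is bounded: a Lipschitz density supported in $(-1/2,1/2)$ has wavelet coefficients $O(2^{-3j/2})$, so it equals $\tilde\phi$ plus a uniformly convergent series of bounded functions.

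Choose $0<\nu\le K$ such that, for all $j\ge-1$ and all $k$,

$$a_j:=\nu2^{j/2}\le|\psi_{jk}(x)|\le b_j:=K2^{j/2}\qquad\text{whenever }\psi_{jk}(x)\ne0 .$$

At most $m$ functions of a given level are nonzero at any point. Hence

$$\sum_k|\psi_{jk}|\le mb_j,\qquad \sum_k\psi_{jk}^2\le mb_j^2. \tag{2.1}$$

We write:

- $s_{jk}^2=\int\psi_{jk}^2f$ and $\sigma_{jk}^2=s_{jk}^2-\beta_{jk}^2$;
- $\hat\beta_{jk}=\frac1n\sum_i\psi_{jk}(X_i)$, $\ \hat s_{jk}^2=\frac1n\sum_i\psi_{jk}^2(X_i)$ and $\hat\sigma_{jk}^2=\hat s_{jk}^2-\hat\beta_{jk}^2$;
- $t_n=\sqrt{\log n/n}$ and $v_n=\mu t_n$, where $\mu>0$;
- $j_n$ for the integer such that $2^{j_n}\le t_n^{-2}<2^{j_n+1}$.

For $n\ge3$, the number of levels $-1\le j<j_n$ satisfies

$$j_n+1\le2^{j_n}\le t_n^{-2}\le n. \tag{2.2}$$

Throughout, $1\le p<\infty$ and $0<\alpha<1$ are fixed, and $A=2p+3$. The letters $c$ and $C$ denote positive constants that may depend on $f$ and $\mu$, but not on $n,j,k$.

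**2.2. One event for all coefficients.** The only deviation inequality we need is the following.

**Lemma 2.1.** *Let $n\ge3$ and $R>0$. Let $\bar Z$ be the mean of $n$ independent copies of a variable $Z$ with $\mathbb EZ^2\le R^2$ and $|Z|\le R/t_n$. Then*

$$\mathbb P\big(|\bar Z-\mathbb EZ|>At_nR\big)\le4n^{1-A}\,\frac{\mathbb EZ^2}{R^2}.$$

Put $R_{jk}=s_{jk}\vee b_jt_n$. Let $\Omega_n$ be the event that, for all $j<j_n$ and all $k\in\mathbb Z$,

$$|\hat\beta_{jk}-\beta_{jk}|\le At_nR_{jk}\qquad\text{and}\qquad|\hat s_{jk}^2-s_{jk}^2|\le Ab_jt_nR_{jk}. \tag{2.3}$$

**Proposition 2.1.** *For every density and every $n\ge3$, we have $\mathbb P(\Omega_n^c)\le8mn^{-2p}$.*

*Proof.* Apply Lemma 2.1 with $R=R_{jk}$ to $Z=\psi_{jk}(X_1)$ and to $Z=\psi_{jk}^2(X_1)/b_j$. In both cases $|Z|\le b_j$ and $\mathbb EZ^2\le s_{jk}^2$. By (2.1) and (2.2),

$$\mathbb P(\Omega_n^c)\le8n^{1-A}\sum_{j<j_n}\sum_k\frac{s_{jk}^2}{b_j^2t_n^2}\le8n^{1-A}(j_n+1)\,mt_n^{-2}\le8mn^{3-A}.\qquad\square$$

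## 3. Maxisets and Functional Spaces

**3.1. Loss and maxisets.** Put $w_j=2^{j(p/2-1)}$ and

$$T(J)=\sum_{j\ge J}w_j\sum_k|\beta_{jk}|^p .$$

A *keep-or-kill rule* is a sequence of estimators $\tilde f_n=\sum_{j<j_n}\sum_k\omega_{jk}\hat\beta_{jk}\tilde\psi_{jk}$, where the $\omega_{jk}\in\{0,1\}$ are functions of the data. Its loss is

$$\|\tilde f_n-f\|^p_{\mathcal B^0_{p,p}}=\sum_{j<j_n}w_j\sum_ke_{jk}^p+T(j_n),\qquad e_{jk}=|\omega_{jk}\hat\beta_{jk}-\beta_{jk}|. \tag{3.1}$$

Its maxiset for the rate $t_n^{\alpha p}$, or equivalently $v_n^{\alpha p}$, is

$$MS(\tilde f)=\Big\{f:\ \sup_{n\ge2}t_n^{-\alpha p}\,\mathbb E\|\tilde f_n-f\|^p_{\mathcal B^0_{p,p}}<\infty\Big\}.$$

**3.2. Functional spaces.** As in [1], the spaces are described through wavelet coefficients.

**Definition 3.1.** A density belongs to $\mathcal B=\mathcal B^{\alpha/2}_{p,\infty}$ if $\sup_{J\ge0}2^{J\alpha p/2}T(J)<\infty$.

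By (2.1), each level contributes a finite amount to $T$. So only large $J$ matter in this definition, and $T(-1)<\infty$ on $\mathcal B$.

**Definition 3.2.** For nonnegative weights $d=(d_{jk})$, which may depend on $f$, put

$$L_d(\lambda)=\sum_{j\ge-1}w_j\sum_k|\beta_{jk}|^p\,\mathbf 1\{|\beta_{jk}|\le\lambda d_{jk}\}.$$

We write $f\in W_d$ if $\sup_{\lambda>0}\lambda^{-\alpha p}L_d(\lambda)<\infty$.

The weights $d_{jk}=1$ and $d_{jk}=\sigma_{jk}$ give the spaces $W=W((1-\alpha)p,p)$ and $W^*=W^*((1-\alpha)p,p)$ of [1, Definitions 3.2 and 3.3]. We also use $W_s$, which has weights $s_{jk}$. Since $L_d\le T(-1)$, only small $\lambda$ matter when $f\in\mathcal B$.

Part (a) of the next proposition is the usual dyadic argument of [3, 9], and part (c) is essentially in [1].

**Proposition 3.1.**

*(a) If $f\in W_d$, then $\sum_jw_j\sum_k(|\beta_{jk}|\wedge\lambda d_{jk})^p\le C\lambda^{\alpha p}$ for all $\lambda>0$.*

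*(b) $\mathcal B\cap W^*=\mathcal B\cap W_s$.*

*(c) If $\alpha p>2$, every $f\in\mathcal B$ is bounded, and $\mathcal B\cap W\subset\mathcal B\cap W^*$.*

*Proof.* (a) For $x,y\ge0$,

$$(x\wedge y)^p\le2^p\sum_{i\ge0}2^{-ip}x^p\,\mathbf 1\{x\le2^iy\},$$

as one sees, when $y>0$, by keeping the first $i$ with $x\le2^iy$. The sum in (a) is therefore at most

$$2^p\sum_{i\ge0}2^{-ip}L_d(2^i\lambda)\le C\lambda^{\alpha p}\sum_{i\ge0}2^{-i(1-\alpha)p}.$$

(b) Since $s_{jk}^2=\sigma_{jk}^2+\beta_{jk}^2$, we have $L_\sigma(\lambda)=L_s\big(\lambda/\sqrt{1+\lambda^2}\big)$.

(c) For $f\in\mathcal B$,

$$\Big\|\sum_k\beta_{jk}\tilde\psi_{jk}\Big\|_\infty\le C2^{j/2}\sup_k|\beta_{jk}|\le C2^{-j(\alpha/2-1/p)},$$

which is summable in $j$. Thus $f$ is bounded. Moreover,

$$\sigma_{jk}^2\le s_{jk}^2\le mK^2\|f\|_\infty, \tag{3.2}$$

so $L_\sigma(\lambda)\le L_1(C\lambda)$. $\square$

**3.3. From coefficients to maxisets.** We now reduce each inclusion to an inequality on a single coefficient.

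**Proposition 3.2.** *Fix a density $f$, weights $d$ and a keep-or-kill rule $\tilde f$. In each statement below, the hypothesis is required on $\Omega_n$, for all large $n$, all $j<j_n$ and all $k$.*

*(i) If $e_{jk}\ge|\beta_{jk}|\mathbf 1\{|\beta_{jk}|\le ct_nd_{jk}\}$, then $f\in MS(\tilde f)$ implies $f\in\mathcal B\cap W_d$.*

*(ii) If $e_{jk}\le C(|\beta_{jk}|\wedge t_nd_{jk})$, then $f\in\mathcal B\cap W_d$ implies $f\in MS(\tilde f)$.*

*Proof.* (i) On $\Omega_n$, the loss (3.1) is at least $T(j_n)$ and at least $L_d(ct_n)$. Since $\mathbb P(\Omega_n)\ge1/2$ for large $n$,

$$T(j_n)\le Ct_n^{\alpha p}\le C2^{-j_n\alpha p/2},\qquad L_d(ct_n)\le Ct_n^{\alpha p}.$$

Now $t_n\to0$ and $t_{n+1}/t_n\to1$. So every large integer is some $j_n$, and every small $\lambda$ satisfies $\lambda\le ct_n\le2\lambda$ for some large $n$. As $L_d$ is nondecreasing, $f\in\mathcal B\cap W_d$.

(ii) We have $T(j_n)\le Ct_n^{\alpha p}$ because $f\in\mathcal B$. On $\Omega_n$, the double sum in (3.1) is at most $Ct_n^{\alpha p}$ by Proposition 3.1(a). For every sample, (2.1) gives $\sum_ke_{jk}\le2mb_j$. By (2.2), the double sum therefore never exceeds

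$$(2mK)^p\sum_{j<j_n}2^{j(p-1)}\le(2mKn)^p\qquad(n\ge3).$$

By Proposition 2.1, the event $\Omega_n^c$ contributes at most $Cn^{-p}\le Ct_n^{\alpha p}$ to its expectation. Finally, the same bound on $\sum_k e_{jk}$ shows that the risk is finite for each $n\ge2$. $\square$

These hypotheses will be checked with a deterministic inequality of a familiar kind (compare Delyon and Juditsky [4]).

**Lemma 3.1.** *If $|y-\beta|\le\theta$ and $2\theta\le\tau\le8\theta$, then*

$$|\beta|\,\mathbf 1\{|\beta|\le\theta\}\le\big|y\mathbf 1\{|y|>\tau\}-\beta\big|\le9\,(|\beta|\wedge\theta).$$

## 4. Elitist Rules and Hard Thresholding

**4.1. Upper bound for elitist rules.** Following [1], a keep-or-kill rule is called *elitist* if $\omega_{jk}=0$ whenever $|\hat\beta_{jk}|\le v_n$. The next result and the inequality behind it are Autin's.

**Theorem 4.1.** *For every $\mu>0$ and every elitist rule $\tilde f$, we have $MS(\tilde f)\subset\mathcal B\cap W$.*

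*Proof.* Let $|\beta_{jk}|\le v_n/2$. If the coefficient is killed, then $e_{jk}=|\beta_{jk}|$. If it is kept, then $e_{jk}\ge v_n/2\ge|\beta_{jk}|$. Apply Proposition 3.2(i) with $d=1$. $\square$

The proof is unchanged if the cut-off $j_n$ is shifted by a bounded amount, as it is in [1, Section 4.2].

**4.2. The hard thresholding rule.** This is the elitist rule

$$\hat f_\mu=\sum_{j<j_n}\sum_k\hat\beta_{jk}\mathbf 1\{|\hat\beta_{jk}|>v_n\}\tilde\psi_{jk}.$$

**Theorem 4.2.** *Let $M>0$ and $\mu\ge2AK\sqrt{1\vee mM}$. For every density with $\|f\|_\infty\le M$,*

$$f\in MS(\hat f_\mu)\iff f\in\mathcal B^{\alpha/2}_{p,\infty}\cap W((1-\alpha)p,p).$$

*Proof.* The direct implication is Theorem 4.1. For $j<j_n$ we have $b_jt_n\le K$, so (3.2) gives $R_{jk}\le K\sqrt{1\vee mM}$. Hence $|\hat\beta_{jk}-\beta_{jk}|\le v_n/2$ on $\Omega_n$. Lemma 3.1, with $\theta=v_n/2$ and $\tau=v_n$, yields $e_{jk}\le9(|\beta_{jk}|\wedge v_n)$. Apply Proposition 3.2(ii) with $d=1$. $\square$

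Together with Theorem 4.1 and Proposition 3.1(c), this gives Theorem 4.4 and Corollary 4.1 of [1].

**Corollary 4.1.** *Let $\alpha p>2$. A density belongs to $\mathcal B\cap W$ if and only if it belongs to $MS(\hat f_\mu)$ for all large enough $\mu$. In particular, a density that lies in the maxiset of some elitist rule lies in $MS(\hat f_\mu)$ for all large enough $\mu$.*

The size required of $\mu$ depends on the density. This dependence is implicit in the use of Bernstein's inequality in [1, Lemma 4.1], and no proof can remove it.

**Proposition 4.1.** *Let $\alpha\le2/3$. For every $\mu>0$, some compactly supported Lipschitz density belongs to $\mathcal B\cap W$ but not to $MS(\hat f_\mu)$.*

This applies, for instance, to $\alpha=2/3$ and $p=4$, where $\alpha p>2$. The proposition is not used elsewhere.

## 5. Data-Driven Thresholds

We turn to the rule of Juditsky and Lambert-Lacroix, in the form studied in [1]:

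$$\bar f_n=\sum_{j<j_n}\sum_k\hat\beta_{jk}\mathbf 1\{|\hat\beta_{jk}|>v_n\hat\sigma_{jk}\}\tilde\psi_{jk}.$$

The following statement contains Theorem 5.1 of [1], which assumes $\alpha p>2$.

**Theorem 5.1.** *Let $1\le p<\infty$, $0<\alpha<1$ and $\mu\ge8AK/\nu$. Then*

$$MS(\bar f)=\mathcal B^{\alpha/2}_{p,\infty}\cap W^*((1-\alpha)p,p).$$

We apply the next lemma twice, to the empirical distribution and to the true one.

**Lemma 5.1.** *Let $a,u>0$, and let $Y$ be a bounded random variable with $|Y|\ge a$ whenever $Y\ne0$. Put $s^2=\mathbb EY^2$ and $\rho=s\vee au$. Then*

$$|\mathbb EY|>us\iff|\mathbb EY|>u\rho,\qquad\text{and}\qquad|\mathbb EY|\wedge us=|\mathbb EY|\wedge u\rho .$$

*Proof of Theorem 5.1.* Take $n\ge3$ so large that $v_n\le1$, and put $u=v_n/\sqrt{1+v_n^2}$, so that $v_n/2\le u\le v_n$. Fix $j<j_n$ and $k$, and drop these indices. The condition on $\mu$ gives

$$4Abt_n\le au\qquad\text{and}\qquad4At_n\le u. \tag{5.1}$$

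Put $\rho=s\vee au$ and $\hat\rho=\hat s\vee au$. Since $\hat\sigma^2=\hat s^2-\hat\beta^2$,

$$|\hat\beta|>v_n\hat\sigma\iff|\hat\beta|>u\hat s\iff|\hat\beta|>u\hat\rho .$$

The first equivalence is the classical relation between Student's statistic and the self-normalized sum [6]. The second is Lemma 5.1 for the empirical distribution. So the rule thresholds $\hat\beta$ at $u\hat\rho$.

By (5.1), $R\le\rho$. On $\Omega_n$, (2.3) and (5.1) then give

$$|\hat\beta-\beta|\le\frac{u\rho}4,\qquad|\hat\rho^2-\rho^2|\le|\hat s^2-s^2|\le\frac{au\rho}4\le\frac{\rho^2}4 .$$

In particular $\rho/2\le\hat\rho\le2\rho$, and Lemma 3.1 applies with $\theta=u\rho/4$ and $\tau=u\hat\rho$. Since $\theta\ge v_ns/8$, we obtain

$$|\beta|\,\mathbf 1\{|\beta|\le v_ns/8\}\le e\le9(|\beta|\wedge u\rho)=9(|\beta|\wedge us)\le9(|\beta|\wedge v_ns).$$

The equality is Lemma 5.1 for the true distribution. Both parts of Proposition 3.2 now apply with $d=s$. Hence $MS(\bar f)=\mathcal B\cap W_s$, which equals $\mathcal B\cap W^*$ by Proposition 3.1(b). $\square$

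Theorem 4.1 and Proposition 3.1(c) now give Autin's comparison of the two kinds of rules.

**Corollary 5.1.** *If $\alpha p>2$ and $\mu\ge8AK/\nu$, then $MS(\bar f)$ contains the maxiset of every elitist rule, whatever the threshold constant of that rule.*

## Concluding remarks

The argument shows where each assumption is needed. The unbounded support is handled entirely by the sum over $k$ in Proposition 2.1. The lower bound on $|\psi|$ serves only for the data-driven rule. The condition $\alpha p>2$ serves only to make the density bounded, which the data-driven rule does not require.

We have not tried to optimize the lower bounds on $\mu$. As in [1], the results concern the $\mathcal B^0_{p,p}$-loss.

## 6. Appendix

*Proof of Lemma 2.1.* Put $U=t_nZ/R$ and $q=\mathbb EZ^2/R^2\in[0,1]$. Then $|U|\le1$ and $n\mathbb EU^2=q\log n$. Let $S=\sum_{i=1}^n(U_i-\mathbb EU)$, where the $U_i$ are the corresponding copies of $U$.

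Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\pm U}\le\exp(\pm\mathbb EU+\mathbb EU^2)$. Therefore $\mathbb Ee^{\pm S}\le n^q\le1+qn$, the last step by convexity in $q$. It follows that

$$\mathbb E(\cosh S-1)\le qn .$$

The event in the lemma is $\{|S|>A\log n\}$. On it, $\cosh S-1\ge n^A/2-1\ge n^A/4$. Markov's inequality concludes the proof. $\square$

*Proof of Lemma 3.1.* If $|\beta|\le\theta$, then $|y|\le2\theta\le\tau$ and the middle term equals $|\beta|$. If $|\beta|>\theta$, the left term vanishes and the middle term is at most $|y-\beta|+\tau\le9\theta$. $\square$

*Proof of Lemma 5.1.* If $s\ge au$, then $\rho=s$. Otherwise, $a|Y|\le Y^2$ gives

$$|\mathbb EY|\le s^2/a\le us\le u\rho .$$

Both strict inequalities in the lemma are then false, and both minima equal $|\mathbb EY|$. $\square$

*Proof of Proposition 4.1.* Let $f$ be a compactly supported Lipschitz density equal to $M$ on an interval $I$ of positive length, with $M$ chosen below. At level $j$, at most $C2^j$ coefficients are nonzero, and each is $O(2^{-3j/2})$. Hence $T(J)\le C2^{-Jp}$ and, for $\lambda\le1$,

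$$L_1(\lambda)\le C\sum_j\big(2^{-j}\wedge2^{j/2}\lambda\big)^p\le C\lambda^{2p/3}.$$

So $f\in\mathcal B\cap W$.

Let $n$ be large and $j=j_n-1$, so that $2\log n\le n2^{-j}<4\log n$. At least $c2^j$ of the $\psi_{jk}$ are supported in $I$. For these indices $\beta_{jk}=0$, and the variables $S=\sum_i\psi(2^jX_i-k)$ all have the same law. Moreover, $S>2\mu\log n$ implies $\hat\beta_{jk}>v_n$. With $\pi_n=\mathbb P(S>2\mu\log n)$, the risk is thus at least

$$c2^jw_jv_n^p\,\pi_n\ge c'\pi_n .$$

For $0<\lambda\le1/K$,

$$\mathbb Ee^{\lambda S}=\big(1+M2^{-j}h(\lambda)\big)^n,\qquad h(\lambda)=\int(e^{\lambda\psi}-1-\lambda\psi),$$

and $\lambda^2\|\psi\|_2^2/4\le h(\lambda)\le\lambda^2\|\psi\|_2^2$. Put $\delta=\alpha p/64$ and $\lambda=\sqrt{\delta/M}/\|\psi\|_2$. Choose $M$ so large that $2\lambda K\le1$ and $2\mu\lambda\le\delta/8$.

Using $e^{x/2}\le1+x\le e^x$ on $[0,1]$, we get $\mathbb Ee^{\lambda S}\ge n^{\delta/4}$ and $\mathbb Ee^{2\lambda S}\le n^{16\delta}$ for large $n$. Splitting at $S=2\mu\log n$ and applying the Cauchy–Schwarz inequality gives

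$$n^{\delta/4}\le\mathbb Ee^{\lambda S}\le n^{\delta/8}+n^{8\delta}\pi_n^{1/2}.$$

Thus $\pi_n\ge n^{-16\delta}=n^{-\alpha p/4}$ for large $n$, and the risk is not $O(t_n^{\alpha p})$. $\square$
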